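# A global approximation algorithm for graph co-regularized transfer learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Graph co-regularized transfer learning (GTL) labels a target domain by minimizing a non-convex factorization objective with graph terms and an orthogonality penalty. Its existing algorithms are local methods, and a local minimizer can mislabel every target sample. We give a randomized polynomial-time algorithm with a global guarantee. We assume that the source coefficients are fixed by the source labels and that the basis fitted to the source has full column rank. Let $c$ be the number of classes, and let $\chi$ be the ratio of the data scale to the smallest singular value of this basis. For arbitrary graphs and all trade-off parameters, the expected objective value is at most $O(\chi^4\log c)$ times the global infimum. If the penalty weight is at least the squared data scale, which includes strict orthogonality, the factor is $O(\chi^2\log c)$. In that regime the exponent of $\chi$ is optimal: a factor $\chi^{2-\delta}$ is NP-hard to achieve, even with two classes and no graphs.

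**Keywords** transfer learning, non-negative matrix factorization, graph regularization, approximation algorithm, randomized rounding

## 1 Introduction

Transfer learning uses a labeled source domain to classify an unlabeled target domain [1]. One way to connect the domains is to factorize their data matrices with a common non-negative basis. The GTL model of Long et al. [2] adds graphs on the samples and features, and a penalty that pushes the coefficient matrices toward orthogonality. It is usually optimized by multiplicative updates [3]. Yang et al. [4] observed that these updates can oscillate and reported that this harms classification. They traced the problem to the use of a penalty in place of strict orthogonality, and proposed a modified update, IGTL, designed to make the objective non-increasing.

Most theory for such models is local. It concerns descent and stationary points, for regularized non-negative matrix factorization (NMF) [5], for non-negative orthogonality constraints [6], and recently for graph-regularized orthogonal semi-NMF [7]. Global guarantees are known for orthogonal NMF without graphs. Asteris et al. [8] obtain an additive approximation in time exponential in the rank, and Charikar and Hu [9] obtain a constant factor in polynomial time. With only the graph term and strict orthogonality, the model becomes the Dirichlet partition problem, for which Osting et al. [10] give a local method. Higher-order Cheeger inequalities [11, 12], made sharp by Li [13], construct disjoint sets or functions from Laplacian eigenvectors. They compare with a single eigenvalue, and involve neither a data term nor overlapping columns.

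The question behind [4] is whether the GTL objective can reliably be minimized well. Descent does not settle it, because local minimizers can be arbitrarily worse than global ones. The methods above do not settle it either. With a finite penalty, a good coefficient matrix may be far from every hard clustering, and yet each of its columns must have nearly unit norm. Our contributions are the following.

- We give an algorithm, approximate GTL (AGTL), for the model with fixed source coefficients and a source basis of full column rank. Its expected approximation ratio is $O(\chi^4\log c)$ for all parameters, and $O(\chi^2\log c)$ for large penalty weights. Apart from $\chi$, the ratio does not depend on the numbers of samples and features or on the graphs. To our knowledge, this is the first global guarantee for GTL.
- We prove that, for large penalty weights, it is NP-hard to reduce the exponent of $\chi$ below 2.

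The algorithm first solves a convex relaxation that controls everything except the column norms, so some columns may vanish. The main step is a dichotomy. Either the overlap of the surviving columns is cheap to remove, or it is large enough that the missing columns can be cut out of it.

## 2 GTL

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. A matrix $V$ has rows $V_i$, columns $v_a$ and entries $v_{ia}$. Inequalities, minima and positive parts of matrices are entrywise. The notation $x\lesssim y$ means $x\le Cy$ with an absolute constant $C$. A Laplacian is a matrix $L$ with $x^{\mathrm T}Lx=\sum_{i<j}w_{ij}(x_i-x_j)^2$, where $L$ is symmetric and $w_{ij}\ge0$. It satisfies $(I+L)^{-1}\ge0$.

Let $X_\pi\in\mathbb R_+^{m\times n_\pi}$, $\pi\in\{s,t\}$, be the source and target data. Let $L^u_\pi$ and $L^v_\pi$ be their feature and sample Laplacians. GTL [2, 4] minimizes

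$$\sum_{\pi}\Big(\|X_\pi-UV_\pi^{\mathrm T}\|^2+\lambda\operatorname{tr}(U^{\mathrm T}L^u_\pi U)+\gamma\operatorname{tr}(V_\pi^{\mathrm T}L^v_\pi V_\pi)+\frac\sigma2\|V_\pi^{\mathrm T}V_\pi-I\|^2\Big)$$

over $U\in\mathbb R_+^{m\times c}$ and $V_\pi\in\mathbb R_+^{n_\pi\times c}$. Target sample $i$ is labeled by the position of the largest entry in row $i$ of $V_t$.

We impose the source labels by fixing $V_s$ to be the class indicator matrix with unit columns, so $V_s^{\mathrm T}V_s=I$. (The algorithm of [4] also updates $V_s$.) Put $X=X_t$, $V=V_t$, $n=n_t$ and $L^u=L^u_s+L^u_t$. After dropping a non-negative constant, the objective is

$$F(U,V)=\|X_s-UV_s^{\mathrm T}\|^2+\lambda\operatorname{tr}(U^{\mathrm T}L^uU)+\|X-UV^{\mathrm T}\|^2+\gamma\operatorname{tr}(V^{\mathrm T}L^v_tV)+\frac\sigma2\|V^{\mathrm T}V-I\|^2.\tag{1}$$

We allow $\sigma=\infty$, with $\infty\cdot0=0$. This is the strict constraint $V^{\mathrm T}V=I$.

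The first two terms of (1) are minimized by the *source basis*

$$U_0=(I+\lambda L^u)^{-1}X_sV_s\ge0,$$

whose columns are scaled class means smoothed over the feature graph. Let $s_-$ be its $c$th largest singular value. Define the *data scale* $s_+$ and the condition number $\chi$ by

$$s_+=\max\{\|U_0\|_2,\|X\|_2\},\qquad \chi=s_+/s_-.$$

Local optimality gives no guarantee, even for identical domains with $\chi=1$.

**Example 1.** Let $X_s=X=V_s=I_2$, $\lambda=\gamma=0$ and $\sigma>16$. The only zero of $F$ is $U=V=I$. Minimize the coercive function $F$ under the additional constraints $v_{12}\ge v_{11}$ and $v_{21}\ge v_{22}$. The minimum is at most 2, as is seen by taking $V$ to be the swap matrix and all entries of $U$ equal to $1/2$.

If one of the added constraints is active, then $V$ has rows $(a,a)$ and $(b,d)$. The numbers $a^2+b^2-1$, $a^2+d^2-1$ and $a^2+bd$ cannot all have absolute value below $1/2$, so $F\ge\sigma/8>2$. The constrained minimizer is therefore a local minimizer of (1), and it mislabels both target samples.

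## 3 AGTL

### 3.1 The algorithm

Assume $s_->0$ and $n\ge c\ge2$. Set

$$B=X^{\mathrm T}U_0(U_0^{\mathrm T}U_0)^{-1},\qquad L=\gamma L^v_t/s_-^2,\qquad \tau=\sigma/(2s_-^2),$$

and define

$$E(V)=\operatorname{tr}(V^{\mathrm T}LV),\qquad J(V)=\|V-B\|^2+E(V)+\tau\|V^{\mathrm T}V-I\|^2 .$$

Since $\|X-U_0V^{\mathrm T}\|^2=\|X-U_0B^{\mathrm T}\|^2+\|U_0(V-B)^{\mathrm T}\|^2$, there is a constant $F_1\ge0$ with

$$F_1+s_-^2J(V)\le F(U_0,V)\le F_1+\chi^2s_-^2J(V).\tag{2}$$

We also use the overlap, and the objective without the penalty on column norms:

$$\Omega(V)=\sum_{a\ne b}\langle v_a,v_b\rangle^2,\qquad \Phi(V)=\|V-B\|^2+E(V)+\tau\Omega(V).$$

The operation $\mathcal N$ rescales each column of norm at least $1/2$ to unit norm and sets the other columns to zero. The *margin map* is

$$\mu(x)_a=\big(x_a-\max_{b\ne a}x_b\big)_+ .$$

It is $\sqrt2$-Lipschitz, and $\mu(x)$ has at most one non-zero entry. We apply it to matrices row by row.

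Let $A=(I+L)^{-1}B_+\ge0$. Replacing each product in the overlap by its McCormick lower bound [14] gives the convex program

$$\min_{0\le Z\le A}\ \|Z-A\|^2+E(Z)+\tau\sum_{a\ne b}\Big(\sum_i(A_{ia}Z_{ib}+Z_{ia}A_{ib}-A_{ia}A_{ib})_+\Big)^2.\tag{3}$$

In Algorithm 1, $\varepsilon$ is a small absolute constant, fixed in the proof of Lemma 5.

---

**Algorithm 1** AGTL

**Input:** $X_s$, $X$, $V_s$, the Laplacians, and $\lambda,\gamma,\sigma$.

1. Compute $U_0$ and $s_-$. If $\sigma<s_-^2$, minimize the convex function $F(U_0,\cdot)$ over $V\ge0$ and go to the output.
2. Solve (3) and set $P=\mathcal N((2Z-A)_+)$.
3. Let $z$ be the number of zero columns of $P$. Set $T=P-\mu(P)$ and $M=\|T\|^2$.
4. If $z=0$, set $V=P$.
5. If $z\ge1$ and $M\le\varepsilon^{-2}(z+\Omega(P))$, construct $V$ as in Subsection 3.3.
6. If $z\ge1$ and $M>\varepsilon^{-2}(z+\Omega(P))$, construct $V$ as in Subsection 3.4.

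**Output:** $(U_0,V)$.

---

We work in the real-number model, treating eigendecompositions, draws from one-dimensional densities, and the solution of one convex program of polynomial size as exact.

**Theorem 1.** Let $n\ge c\ge2$ and $s_->0$. For all Laplacians, all $\lambda,\gamma\ge0$ and all $\sigma\in[0,\infty]$, Algorithm 1 runs in expected polynomial time and returns a non-negative pair with

$$\mathbb E\,F(U_0,V)\lesssim\chi^4\ln c\cdot\inf_{U',V'\ge0}F(U',V').$$

If $\sigma\ge s_+^2$, in particular under strict orthogonality, then $\chi^4$ can be replaced by $\chi^2$.

The proof occupies the rest of this section.

### 3.2 The basis and the convex relaxation

We first bound the cost of fixing the basis.

**Lemma 1.** Let $U,V\ge0$.

(a) If $\sigma>0$, then $F(U_0,V)\lesssim(1+s_+^2/\sigma)F(U,V)$.

(b) If $\sigma\le s_-^2$, then some $V'\ge0$ has $F(U_0,V')\lesssim\chi^4F(U,V)$.

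*Proof.* Put $\Delta=U-U_0$ and $R=UV^{\mathrm T}-X$. The first two terms of (1) exceed their value at $U_0$ by $\operatorname{tr}(\Delta^{\mathrm T}(I+\lambda L^u)\Delta)\ge\|\Delta\|^2$. In particular, $\|\Delta\|^2+\|R\|^2\le F(U,V)$.

(a) Let $d_j$ and $x_j$ be the singular values and left singular vectors of $V$. Set $N=I-\sum_{d_j>1}(1-1/d_j)x_jx_j^{\mathrm T}$ and $\bar V=NV$. Then $\|N\|_2,\|\bar V\|_2\le1$. Both $\|V-\bar V\|$ and $\|N-I\|$ are at most $\frac12\|V^{\mathrm T}V-I\|$. The identity

$$U_0V^{\mathrm T}-X=RN-\Delta\bar V^{\mathrm T}+U_0(V-\bar V)^{\mathrm T}+X(N-I)$$

gives

$$\|U_0V^{\mathrm T}-X\|\le\|R\|+\|\Delta\|+s_+\|V^{\mathrm T}V-I\|,\tag{4}$$

which proves (a).

(b) Call an index $a$ bad if column $a$ of $\Delta$ has norm above $s_-/2$. There are $b\le4\|\Delta\|^2/s_-^2$ bad indices. Obtain $V'$ by setting these columns of $V$ to zero. The graph term does not increase, and the penalty increases by at most $\sigma b/2\le2\|\Delta\|^2$.

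The matrix $K=U(V-V')^{\mathrm T}$ has rank at most $b$ and satisfies $0\le K\le X+R$. Hence $\|K\|^2\le\langle K,X+R\rangle\le\|K\|(\sqrt b\,s_++\|R\|)$, and so

$$\|UV'^{\mathrm T}-X\|\le2\|R\|+2\chi\|\Delta\|.$$

If $a$ is not bad, then $(U^{\mathrm T}U_0)_{aa}\ge s_-^2/2$. Non-negativity gives $V'\le2s_-^{-2}(X+R)^{\mathrm T}U_0$. Put $V^{(1)}=\min\{V',2s_-^{-2}X^{\mathrm T}U_0\}$ and $V^{(2)}=V'-V^{(1)}$. Since the spectral norm is monotone on non-negative matrices,

$$\|V^{(1)}\|_2\le2\chi^2,\qquad s_+\|V^{(2)}\|\le2\chi^2\|R\|.$$

Let $\Pi$ project onto the left singular vectors of $\Delta$ with singular values above $s_+$. Its rank is $r\le\|\Delta\|^2/s_+^2$. For $D=U_0V'^{\mathrm T}-X=(UV'^{\mathrm T}-X)-\Delta V'^{\mathrm T}$, we obtain

$$\|(I-\Pi)D\|\le\|UV'^{\mathrm T}-X\|+2\chi^2\|\Delta\|+s_+\|V^{(2)}\|,$$

$$\|\Pi D\|\le\sqrt r\,s_+(2\chi^2+1)+s_+\|V^{(2)}\|.$$

Thus $\|D\|\lesssim\chi^2(\|R\|+\|\Delta\|)$. ∎

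From here through Lemma 5, assume $\sigma\ge s_-^2$, that is, $\tau\ge1/2$. Let $V^*$ minimize $J$ over $V\ge0$, and put $\Theta=J(V^*)$. Every $n\times c$ matrix $Y$ satisfies

$$\sum_a(\|y_a\|-1)^2\le2\|Y-V^*\|^2+2\sum_a(\|v^*_a\|^2-1)^2\lesssim\|Y-B\|^2+\Theta.\tag{5}$$

The operation $\mathcal N$ moves column $a$ by at most $|\|y_a\|-1|$, and multiplies $E$ and $\Omega$ by at most 4 and 16. Each zero column of $\mathcal NY$ contributes at least $1/4$ to the left side of (5). Therefore

$$\Phi(\mathcal NY)+\#\{\text{zero columns of }\mathcal NY\}\lesssim\Phi(Y)+\Theta.\tag{6}$$

**Lemma 2.** $\Phi(P)+z\lesssim\Theta$.

*Proof.* Since $V^*\ge0$, both $\|V^*-B_+\|$ and $\|B-B_+\|$ are at most $\|V^*-B\|$. The matrix $A$ minimizes $\|\cdot-B_+\|^2+E(\cdot)$. Hence $E(A)$, $\|A-B\|^2$ and $\|A-V^*\|^2$ are all $\lesssim\Theta$.

For $0\le Z\le A$, the positive part in (3) is at most $Z_{ia}Z_{ib}$. Also $E(\min\{V^*,A\})\le E(V^*)+E(A)$. Testing (3) at $\min\{V^*,A\}$ shows that its optimal value is $\lesssim\Theta$.

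Let $Z$ be optimal and $Y=(2Z-A)_+$. Then $Y\le A$, $\|Y-A\|\le2\|Z-A\|$ and $E(Y)\le8E(Z)+2E(A)$. Whenever $y_{ia}y_{ib}>0$,

$$A_{ia}Z_{ib}+Z_{ia}A_{ib}-A_{ia}A_{ib}=\tfrac12(A_{ia}y_{ib}+y_{ia}A_{ib})\ge y_{ia}y_{ib}.$$

Thus $\Phi(Y)\lesssim\Theta$, and (6) finishes the proof. ∎

We have $J(P)=\Phi(P)+\tau z$. Since $\tau$ can be arbitrarily large, it remains to deal with the zero columns.

Below, $[x]=\min\{x_+,1\}$ and $G$ is a standard normal variable.

### 3.3 Small overlap

We need disjointly supported vectors whose total energy is bounded by a *sum* of eigenvalues. The next construction combines determinantal sampling [15] with Gaussian caps, as used for orthogonal separators [16]. Its analysis adapts the IMS localization formula [17] and the Hoffmann-Ostenhof inequality for square roots of marginals [18].

**Lemma 3.** Let $H$ be a symmetric positive semidefinite $n\times n$ matrix with non-positive off-diagonal entries and eigenvalues $\lambda_1\le\dots\le\lambda_n$. For $1\le k\le n$, one can sample in polynomial time a matrix $V\in\mathbb R_+^{n\times k}$ with $V^{\mathrm T}V=I$ and

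$$\mathbb E\operatorname{tr}(V^{\mathrm T}HV)\lesssim\ln(2k)\sum_{j\le k}\lambda_j .$$

*Proof.* Let $f_1,\dots,f_n\in\mathbb R^k$ be the rows of a matrix of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. Then $\sum_if_if_i^{\mathrm T}=I$. Set $t=8\sqrt{\ln(2k)}$ and proceed as follows.

1. Draw $(i_1,\dots,i_k)$ with probability $\det(f_{i_1},\dots,f_{i_k})^2/k!$, which takes polynomial time [15]. Put $e_a=f_{i_a}/\|f_{i_a}\|$.
2. Independently for each $a$, draw $g_a\in\mathbb R^k$ with density proportional to $(\langle g,e_a\rangle-t)_+^2$ relative to the standard Gaussian measure.
3. For $a<b$, set $\alpha_{ab}=\frac\pi2[2\langle g_b,e_a\rangle/t-1]$. Independently for each pair, choose the default $(h,\zeta)=(g_b,t)$ with probability $\cos^2\alpha_{ab}$. Otherwise draw $(h,\zeta)\in\mathbb R^k\times\mathbb R$ with density proportional to
$$(\zeta-\langle h,e_a\rangle)_+^2\,(\langle h,e_b\rangle-\zeta)_+^2\tag{7}$$
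relative to the product of Gaussian and Lebesgue measure.

Both densities reduce to one-dimensional draws. Almost surely $\langle h,e_a\rangle<\zeta<\langle h,e_b\rangle$ for every pair $a<b$. Let $S_a$ consist of the indices $i$ for which $f_i\neq0$ and $f_i/\|f_i\|$ lies strictly on the side of $e_a$ of all $k-1$ hyperplanes involving $a$. These sets are disjoint, and $i_a\in S_a$. Let $v_a$ be a unit vector supported in $S_a$ that minimizes $v^{\mathrm T}Hv$. We may take $v_a\ge0$, since taking absolute values does not increase this form.

*Sensitivity of the hyperplanes.* Let $\mathcal Y$ record the vectors $g_a$ and, for each pair, either the word "default" or the draw from (7). Let $\Gamma(e_1,\dots,e_k)$ be the square root of its conditional density, where "default" has reference mass one. This is a unit vector in an $L^2$ space that does not depend on the $e_a$. It is locally Lipschitz while the $e_a$ are distinct.

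Let $e_a$ move on the sphere with unit velocity $\dot e$. The function $\Gamma$ has one factor for each $g_b$ and one for each pair. Every pair factor has norm one for fixed $g_1,\dots,g_k$, so it is orthogonal to its derivative. Consequently, $\|\dot\Gamma\|^2$ is the sum of the expected squared speeds of the factors.

Since $\dot e\perp e_a$, the factor for $g_a$ contributes $\mathbb P(G>t)/\mathbb E(G-t)_+^2\lesssim t^2$.

The factor for $\{a,b\}$ has the form $(\cos\alpha,\ \omega\sin\alpha)$, where $\omega$ is the normalized square root of (7). Put $r=\|e_a-e_b\|$. Integrating first in $\zeta$, the unnormalized square root has squared norm $r^5\,\mathbb EG_+^5/30$. Its derivative has squared norm at most $r^3\,\mathbb EG_+^5/3$, because $\mathbb EG_+^3\le\mathbb EG_+^5$. Therefore

$$\|\dot\omega\|^2\le10/r^2\le10/\sin^2\vartheta,$$

where $\vartheta$ is the angle between $e_a$ and $e_b$. The pair thus contributes at most

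$$\mathbb E\Big[\mathbf 1_{\alpha>0}\big(\pi^2t^{-2}\langle g_b,\dot e\rangle^2+10/\sin^2\vartheta\big)\Big].$$

The variable $\langle g_b,e_b\rangle-t$ has density proportional to $x^2e^{-tx-x^2/2}$ on $x>0$. It is stochastically dominated by a gamma variable of shape 3 and rate $t$. The component of $g_b$ orthogonal to $e_b$ is standard Gaussian, and the same facts hold for $g_a$. Hence $\mathbb E\langle g_b,\dot e\rangle^4\lesssim t^4$. If $|\cos\vartheta|\le1/8$, then also

$$\mathbb P(\alpha>0)\le\mathbb P(\langle g_b,e_b\rangle>2t)+\mathbb P(G>t/4)\lesssim e^{-t^2/32}=(2k)^{-2}.$$

By the Cauchy–Schwarz inequality, we conclude that

$$\|\dot\Gamma\|^2\lesssim t^2+\sum_{b\ne a}\frac{\cos^2\vartheta_{ab}+1/k}{\sin^2\vartheta_{ab}}.\tag{8}$$

*Cancellation by the determinant.* For $\xi\in\mathbb R^k$, define a function of $(i_b)_{b\ne a}$ and $\mathcal Y$ by

$$\Psi_a(\xi)=(k!)^{-1/2}\,|\det(f_{i_1},\dots,\xi,\dots,f_{i_k})|\ \Gamma(e_1,\dots,\xi/\|\xi\|,\dots,e_k).$$

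Here $\xi$ occupies position $a$, and the value is zero when the determinant vanishes. The map $\Psi_a$ is positively homogeneous.

Apply the Cauchy–Binet formula to the projections of the $f_j$ onto $\xi^\perp$. The weights $\det^2/k!$ sum to $\|\xi\|^2/k$. Under the normalized weights, an index $j$ occurs among $(i_b)_{b\ne a}$ with probability $\|f_j\|^2\sin^2\vartheta_j$, where $\vartheta_j$ is the angle between $f_j$ and $\xi$. The mean of the sum in (8) is therefore at most

$$\sum_j\|f_j\|^2(\cos^2\vartheta_j+1/k)=2.$$

Now let $\xi$ move along a segment. The determinant is linear in $\xi$, and the speed of $\xi/\|\xi\|$ is at most $\|\dot\xi\|/\|\xi\|$. Hence $\|\dot\Psi_a\|^2\lesssim t^2\|\dot\xi\|^2/k$. Each determinant vanishes identically or at no more than one point of the segment, and $\Psi_a$ is continuous at such points. Integration gives

$$\sum_a\|\Psi_a(\xi)-\Psi_a(\xi')\|^2\lesssim t^2\|\xi-\xi'\|^2.\tag{9}$$

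*Test vectors.* Put $w_{ia}=\mathbb P(i_a=i\mid\mathcal Y)^{1/2}$. Since $\mathcal Y$ determines $S_a$, the vector $w_a$ is a unit vector supported in $S_a$. For fixed $\mathcal Y$, the norm of $\Psi_a(f_i)$ over the other indices equals $w_{ia}$ times the square root of the marginal density of $\mathcal Y$. The reverse triangle inequality and (9) give

$$\mathbb E\sum_a(xw_{ia}-yw_{ja})^2\lesssim t^2\|xf_i-yf_j\|^2\qquad(x,y\ge0).\tag{10}$$

On each irreducible block of $H$, the Perron–Frobenius theorem provides a positive eigenvector $\psi$, with an eigenvalue $\lambda_0\ge0$. On that block,

$$v^{\mathrm T}Hv=\sum_{i<j}|H_{ij}|\psi_i\psi_j\Big(\frac{v_i}{\psi_i}-\frac{v_j}{\psi_j}\Big)^2+\lambda_0\sum_iv_i^2.$$

Applying (10) to every term yields $\mathbb E\sum_aw_a^{\mathrm T}Hw_a\lesssim t^2\sum_{j\le k}\lambda_j$. Finally, $v_a^{\mathrm T}Hv_a\le w_a^{\mathrm T}Hw_a$. ∎

We now specify step 5. Obtain $Q$ by normalizing the non-zero columns of $\mu(P)$. These columns have disjoint supports, so $QQ^{\mathrm T}$ is an entrywise non-negative projection. Thus

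$$H=L+I-QQ^{\mathrm T}$$

satisfies the assumptions of Lemma 3. Let $k$ be the number of $j\le c$ with $\lambda_j(H)\le\tau$. Take $k$ columns from Lemma 3 and append $c-k$ zero columns. Order the columns of the resulting matrix $V$ to maximize $\langle V,Q\rangle$, which is an assignment problem.

**Lemma 4.** In step 5, $\mathbb EJ(V)\lesssim\Theta\ln c$.

*Proof.* Lemma 2 gives $M\lesssim z+\Omega(P)\lesssim\Theta$. Hence $\|\mu(P)-B\|^2\lesssim\Theta$, and (5) gives $\|Q-B\|^2\lesssim\Theta$. Therefore

$$\operatorname{tr}(V^{*\mathrm T}HV^*)\le E(V^*)+\|V^*-Q\|^2\lesssim\Theta.$$

Suppose $r$ squared singular values of $V^*$ are below $1/2$. Then $\tau r/4\le\Theta$. Ky Fan's minimum principle [19] says that the sum of $x^{\mathrm T}Hx$ over $l$ orthonormal vectors is at least $\lambda_1+\dots+\lambda_l$. Applied to the remaining left singular vectors, it gives $\sum_{j\le c-r}\lambda_j\le2\operatorname{tr}(V^{*\mathrm T}HV^*)$. Thus

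$$\sum_{j\le k}\lambda_j+\tau(c-k)=\sum_{j\le c}\min\{\lambda_j,\tau\}\lesssim\Theta.\tag{11}$$

It remains to compare $V$ with $Q$ column by column. Let $x_{ab}$ be the squared norm of $v_a$ on the support of $q_b$. Let $y_{ab}$ be the squared norm of $q_b$ on the support of $v_a$. Then

$$\sum_bx_{ab}\le1,\qquad\sum_ay_{ab}\le1,\qquad\langle v_a,q_b\rangle^2\le x_{ab}y_{ab}.$$

The pairs with $x_{ab},y_{ab}>1/2$ form a matching. For them, $3\langle v_a,q_b\rangle^2\le x_{ab}+y_{ab}+\langle v_a,q_b\rangle$. For all other pairs, $3x_{ab}y_{ab}\le x_{ab}+y_{ab}$. Summing and using the optimal ordering gives $3\|V^{\mathrm T}Q\|^2\le2c+\langle V,Q\rangle$. Hence

$$\|V-Q\|^2\le6(c-\|V^{\mathrm T}Q\|^2)=6(c-k)+6\operatorname{tr}\big(V^{\mathrm T}(I-QQ^{\mathrm T})V\big).$$

It follows that $J(V)\lesssim\Theta+\tau(c-k)+\operatorname{tr}(V^{\mathrm T}HV)$. Lemma 3 and (11) finish the proof. ∎

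### 3.4 Large overlap

In step 6, replacing $P$ by a hard clustering may be too expensive. We instead remove random pieces of expected total squared norm $O(z)$ from $P$ and assemble new columns from them. Rows are chosen according to how much they are shared between columns. This makes it unlikely that an old column is destroyed.

For a row $x\in\mathbb R_+^c$, let $T(x)=x-\mu(x)$. The two largest entries of $T(x)$ are equal, so

$$0\le T(x)\le x,\qquad T(x)_a^2\le\tfrac12\|T(x)\|^2.\tag{12}$$

If $T(x)\ne0$, define

$$\rho(x)=\frac{\|T(x)\|}{\|x\|}\in(0,1],\qquad\xi(x)=\frac1{\sqrt2}\Big(\frac x{\|x\|},\frac{T(x)}{\|T(x)\|}\Big)\in\mathbb R^{2c}.$$

Set $t=\sqrt{30\ln(c/\varepsilon)}$ and $\beta=\mathbb P(G>t)$. A *random cap* is the function

$$\varphi(x)=\big[t(\langle g,\xi(x)\rangle-t)\big]\cdot\big[\rho(x)/\theta-1\big].$$

Here $g$ is standard Gaussian in $\mathbb R^{2c}$, and $\theta>0$ is independent of $g$ with $\theta^2$ uniform on $(0,1)$. We put $\rho(x)=\varphi(x)=0$ if $T(x)=0$.

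Draw $N=\lceil z/(\varepsilon\beta M)\rceil$ independent caps. For each row $i$, compute

$$(\omega_0,\dots,\omega_N)=\mu\big(1,2\varphi_1(P_i),\dots,2\varphi_N(P_i)\big),$$

and set $P'_i=\omega_0P_i$ and $q_{ir}=\omega_r\|P_i\|$ for $1\le r\le N$. All the $\omega_r$ lie in $[0,1]$. The *pieces* $q_1,\dots,q_N$ have disjoint supports, and $P'$ vanishes on these supports.

Group the pieces greedily, closing a group when its total squared norm reaches 1. The trial *succeeds* if there are at least as many closed groups as columns of $P'$ of norm below $1/2$. Repeat until it succeeds. Then replace each such column by the sum of a different group, call the result $Y$, and return $V=\mathcal NY$.

**Lemma 5.** For a sufficiently small absolute constant $\varepsilon$, a trial in step 6 succeeds with probability bounded below by a positive absolute constant, and $\mathbb EJ(V)\lesssim\Theta\ln c$.

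*Proof.* Assume $\varepsilon\le1/4$ and put $\eta=N\beta$. We have $M\le c$, $\beta\le\varepsilon/c$ and $M>\varepsilon^{-2}(z+\Omega(P))$. These imply

$$z/\varepsilon\le\eta M\le2z/\varepsilon,\qquad\eta\le2\varepsilon,\qquad\Omega(P)\le\varepsilon^2M.\tag{13}$$

Write $\rho_i=\rho(P_i)$, so that $\sum_i\|P_i\|^2\rho_i^2=M$. Say that a cap *hits* row $i$ if $\varphi(P_i)>0$. The Gaussian hazard rate at $x>0$ lies between $x$ and $x+1/x$. Since $t\ge2$, this gives

$$\mathbb P(\varphi(P_i)>0)=\beta\rho_i^2,\qquad\mathbb P(\varphi(P_i)=1)\ge\beta\rho_i^2/20.\tag{14}$$

Write $i\sim j$ if $\rho_i\rho_j>0$ and $\langle\xi(P_i),\xi(P_j)\rangle>7/8$. In that case the cosines between $P_i,P_j$ and between $T_i,T_j$ both exceed $3/4$. If the inner product is at most $7/8$, both Gaussian projections exceed $t$ with probability at most $\mathbb P(G>4t/\sqrt{15})\le\beta e^{-t^2/30}$. Hence

$$\mathbb P(\text{a given cap hits }i\text{ and }j)\le\beta\rho_i\rho_j(\mathbf 1_{i\sim j}+\varepsilon/c).\tag{15}$$

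*Few columns are destroyed.* Let $D$ count the unit columns of $P$ whose norm in $P'$ is below $1/2$. For each of them, the sum of $p_{ia}^2$ over hit rows exceeds $3/4$. Squaring this sum and using (15),

$$\mathbb ED\le2\sum_a\sum_{i,j}p_{ia}^2p_{ja}^2\Big(\eta\rho_i\rho_j(\mathbf 1_{i\sim j}+\varepsilon)+\eta^2\rho_i^2\rho_j^2\Big).$$

If $i\sim j$, then (12) gives $\sum_{b\ne a}p_{ib}p_{jb}\ge\frac14\|T_i\|\|T_j\|$ for every $a$. Also $p_{ia}\rho_i\le\|T_i\|$. Therefore

$$\sum_a\sum_{i\sim j}p_{ia}^2p_{ja}^2\rho_i\rho_j\le4\sum_{a\ne b}\sum_{i,j}p_{ia}p_{ib}p_{ja}p_{jb}=4\Omega(P).$$

Since $\|p_a\|\le1$, both $(\sum_ip_{ia}^2\rho_i)^2$ and $(\sum_ip_{ia}^2\rho_i^2)^2$ are at most $\sum_ip_{ia}^2\rho_i^2$. Together with (13), this gives

$$\mathbb ED\le2\eta\big(4\Omega(P)+\varepsilon M+\eta M\big)\le14\varepsilon\eta M.\tag{16}$$

*Many columns are created.* If one cap equals 1 at row $i$ and the others miss it, then the corresponding piece has entry $\|P_i\|$. By (14),

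$$\mathbb E\sum_r\|q_r\|^2\ge(1-\eta)\eta M/20\ge\eta M/40.$$

Let $\nu_r$ be the sum of $\|P_i\|^2$ over the rows hit by cap $r$. These variables are independent, $\|q_r\|^2\le\nu_r$, and $\mathbb E\sum_r\nu_r=\eta M$. Moreover,

$$\sum_{i,j}\langle P_i,P_j\rangle\langle T_i,T_j\rangle=\|P^{\mathrm T}T\|^2\le\Omega(P)+M,\qquad\Big(\sum_i\|P_i\|\|T_i\|\Big)^2\le cM.$$

In the first inequality, the off-diagonal entries are bounded using $0\le T\le P$, and the diagonal entries using $\|p_a\|\le1$. Thus (15) gives

$$\mathbb E\sum_r\nu_r^2\le\eta\big(\tfrac{16}9(\Omega(P)+M)+\varepsilon M\big)\le5\eta M.$$

Put $K=\sum_r\min\{\|q_r\|^2,1\}$. The inequality $400\min\{x,1\}\ge x-x^2/400$ gives $\mathbb EK\ge\eta M/32000$. Also $\mathbb EK^2\le5\eta M+(\eta M)^2\le6(\eta M)^2$. By the Paley–Zygmund inequality, there is an absolute constant $\alpha\in(0,1)$, independent of $\varepsilon$, with

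$$\mathbb P(K\ge\alpha\eta M)\ge\alpha.$$

By (16) and Markov's inequality, with probability at least $\alpha/2$ we have both $K\ge\alpha\eta M$ and $D\le28\varepsilon\eta M/\alpha$. Greedy grouping closes at least $(K-1)/2$ groups, and $1\le z\le\varepsilon\eta M$. For $\varepsilon=\alpha^2/100$, the number of groups is then at least $z+D$, so the trial succeeds.

*The graph term.* Put $y(x)=\|x\|\varphi(x)$, which is Lipschitz for fixed $g$ and $\theta$. Let $x$ move along a segment in $\mathbb R_+^c$. Since $T$ is Lipschitz, almost everywhere on $\{\rho>0\}$ we have $\|x\||\dot\rho|\lesssim\|\dot x\|$ and $\rho\|x\|\|\dot\xi\|\lesssim\|\dot x\|$. The second factor of $\varphi$ varies only where $\theta\le\rho\le2\theta$. Hence, almost everywhere,

$$|\dot y|\le\mathbf 1_{\varphi>0}\Big(\|\dot x\|+t\|x\|\,|\langle g,\dot\xi\rangle|+2\|x\||\dot\rho|/\rho\Big).$$

Because $\dot\xi\perp\xi$, the variable $\langle g,\dot\xi\rangle$ is independent of the event $\varphi>0$. By (14), $\mathbb E\dot y^2\lesssim\beta t^2\|\dot x\|^2$. Integrating along the segment and summing over caps,

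$$\mathbb E\sum_r\big(y_r(P_i)-y_r(P_j)\big)^2\lesssim\eta t^2\|P_i-P_j\|^2.$$

The row $P'_i$ is the radial soft-thresholding of $P_i$ at level $2\max_ry_r(P_i)$. The entries $q_{ir}$ are coordinates of $\mu(\|P_i\|,2y_1(P_i),\dots,2y_N(P_i))$. Both maps have absolute Lipschitz constants. Summing over the edges of the graph gives

$$\mathbb E\Big[E(P')+\sum_rE(q_r)\Big]\lesssim t^2E(P).\tag{17}$$

*The objective.* The energy of a sum of non-negative vectors with disjoint supports is at most the sum of their energies. The new columns overlap no other column, and $P'\le P$, so $\Omega(Y)\le\Omega(P)$. In a successful trial, therefore,

$$\Phi(Y)\lesssim\Phi(P)+\|P'-P\|^2+D+\sum_r\|q_r\|^2+E(P')+\sum_rE(q_r).$$

The second, third and fourth terms have expectation $\lesssim\eta M\lesssim z$. By (17) and Lemma 2, the right side has expectation $\lesssim\Theta\ln c$. Conditioning on success multiplies this bound by at most $2/\alpha$. Every column of $Y$ has norm at least $1/2$, so $V$ has unit columns and $J(V)=\Phi(V)$. Now apply (6). ∎

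### 3.5 Proof of Theorem 1

Suppose first that $\sigma<s_-^2$. Up to affine terms,

$$F(U_0,V)=\operatorname{tr}\big(V(U_0^{\mathrm T}U_0-\sigma I)V^{\mathrm T}\big)+\gamma\operatorname{tr}(V^{\mathrm T}L_t^vV)+\tfrac\sigma2\|V^{\mathrm T}V\|^2.$$

Each term is convex, the last being a multiple of the fourth power of the Schatten 4-norm. Step 1 finds the minimum, and Lemma 1(b) gives the ratio $O(\chi^4)$.

Suppose now that $\sigma\ge s_-^2$. Lemmas 2, 4 and 5 give $\mathbb EJ(V)\lesssim\Theta\ln c$ in steps 4, 5 and 6, respectively. By (2) and Lemma 1(a),

$$\mathbb EF(U_0,V)\lesssim\chi^2(1+s_+^2/\sigma)\ln c\cdot\inf F.$$

The factor $1+s_+^2/\sigma$ is at most $2\chi^2$, and it is at most 2 when $\sigma\ge s_+^2$.

As for the running time, the algorithm solves one convex program with $O(nc^2)$ variables and constraints, $O(c)$ eigenvalue problems, and at most one assignment problem. Step 6 needs $O(1)$ trials in expectation, each with $N\le1/\beta=c^{O(1)}$ caps. The remaining operations are polynomial-time linear algebra and sampling. ∎

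We have not optimized the constants or the number of caps, and we make no claim about practical speed.

## 4 Hard instances

The dependence on $\chi$ in the second part of Theorem 1 cannot be improved to a smaller power.

**Theorem 2.** Fix $C\ge1$ and $\delta\in(0,2)$. It is NP-hard to find $U,V\ge0$ with $F(U,V)\le C\chi^{2-\delta}\inf F$. This holds even for rational instances with $c=2$, $m=3$, $\lambda=\gamma=0$ and $\sigma=4\ge s_+^2$.

*Proof.* We reduce from the NP-complete problem PARTITION [20]. Given positive integers $w_1,\dots,w_n$ with even sum $2W$, it asks whether some subset has sum $W$.

Put $x^\circ_i=\sqrt{w_i/W}$. Choose a rational $\kappa>0$ of polynomial bit length with $\kappa\le1/(6W)$ and $12C\kappa^\delta<(36W)^{-4}$. Compute a rational $x\ge0$ with $\|x-x^\circ\|\le\kappa$. Set

$$V_s=I_2,\qquad X_s=\begin{pmatrix}1&1\\\kappa&0\\0&\kappa\end{pmatrix},\qquad X=\begin{pmatrix}x^{\mathrm T}\\0\\0\end{pmatrix}.$$

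Then $U_0=X_s$, $s_-=\kappa$ and $s_+\le2$.

If a subset $S$ has sum $W$, take $U=U_0$, $v_1=x^\circ\mathbf 1_S$ and $v_2=x^\circ\mathbf 1_{S^c}$. This gives $F\le3\kappa^2$. An approximate solution therefore has value at most $12C\kappa^\delta<(36W)^{-4}$.

Suppose no such subset exists, and let $F(U,V)=e^2$ with $0\le e\le1$. Then $\|V^{\mathrm T}V-I\|\le e$, and (4) gives $\|v_1+v_2-x\|\le4e$. Also $\|\min\{v_1,v_2\}\|^2\le\langle v_1,v_2\rangle\le e$. For $S=\{i:v_{i1}\ge v_{i2}\}$, it follows that

$$\|x^\circ\mathbf 1_S-v_1\|\le4e+\kappa+\sqrt e,\qquad\big|\|x^\circ\mathbf 1_S\|-1\big|\le6\sqrt e+\kappa.$$

Integrality gives $|\|x^\circ\mathbf 1_S\|^2-1|\ge1/W$, so $|\|x^\circ\mathbf 1_S\|-1|\ge1/(3W)$. Hence $e^2\ge(36W)^{-4}$. The value of an approximate solution thus decides the instance. ∎

## 5 Conclusion

With fixed source coefficients and a source basis of full column rank, the GTL objective can be approximated globally in expected polynomial time. The ratio is $O(\chi^4\log c)$ for all graphs and trade-off parameters. For $\sigma\ge s_+^2$, including strict orthogonality, it is $O(\chi^2\log c)$, and lowering the exponent of $\chi$ is NP-hard. The guarantee concerns the objective value, so classification accuracy still depends on how well the model fits the data. We do not know whether the factor $\log c$ is necessary, or whether $\chi^2$ suffices for small penalty weights. The case of graphs learned together with the factors, raised in [4], also remains open.

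## References

1. Pan S J, Yang Q. A survey on transfer learning. IEEE Trans Knowl Data Eng, 2010, 22: 1345–1359
2. Long M S, Wang J M, Ding G G, et al. Transfer learning with graph co-regularization. IEEE Trans Knowl Data Eng, 2014, 26: 1805–1818
3. Lee D D, Seung H S. Algorithms for non-negative matrix factorization. In: Proceedings of Neural Information Processing Systems, 2001. 556–562
4. Yang Z Y, Liang N Y, Li Z N, et al. A convergence algorithm for graph co-regularized transfer learning. Sci China Inf Sci, 2023, 66: 132104
5. Zhao R B, Tan V Y F. A unified convergence analysis of the multiplicative update algorithm for regularized nonnegative matrix factorization. IEEE Trans Signal Process, 2018, 66: 129–138
6. Jiang B, Meng X, Wen Z W, et al. An exact penalty approach for optimization with nonnegative orthogonality constraints. Math Program, 2023, 198: 855–897
7. Yang W F. Graph-regularized cardinality-constrained orthogonal semi-NMF for clustering via hard thresholding and retraction. 2026. arXiv:2612.03995
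8. Asteris M, Papailiopoulos D, Dimakis A G. Orthogonal NMF through subspace exploration. In: Proceedings of Neural Information Processing Systems, 2015
9. Charikar M, Hu L J. Approximation algorithms for orthogonal non-negative matrix factorization. In: Proceedings of AISTATS, 2021. arXiv:2103.01398
10. Osting B, White C D, Oudet É. Minimal Dirichlet energy partitions for graphs. SIAM J Sci Comput, 2014, 36: A1635–A1651
11. Lee J R, Oveis Gharan S, Trevisan L. Multiway spectral partitioning and higher-order Cheeger inequalities. J ACM, 2014, 61: 37
12. Louis A, Raghavendra P, Tetali P, et al. Many sparse cuts via higher eigenvalues. In: Proceedings of STOC, 2012. 1131–1140
13. Li Y P. A sharp higher-order Cheeger inequality. 2026. arXiv:2609.35369
14. McCormick G P. Computability of global solutions to factorable nonconvex programs: Part I. Math Program, 1976, 10: 147–175
15. Hough J B, Krishnapur M, Peres Y, et al. Determinantal processes and independence. Probab Surv, 2006, 3: 206–229
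16. Chlamtac E, Makarychev K, Makarychev Y. How to play unique games using embeddings. In: Proceedings of FOCS, 2006. 687–696
17. Simon B. Semiclassical analysis of low lying eigenvalues I. Ann Inst H Poincaré Sect A, 1983, 38: 295–308
18. Hoffmann-Ostenhof M, Hoffmann-Ostenhof T. "Schrödinger inequalities" and asymptotic behavior of the electron density of atoms and molecules. Phys Rev A, 1977, 16: 1782–1785
19. Fan K. On a theorem of Weyl concerning eigenvalues of linear transformations I. Proc Natl Acad Sci USA, 1949, 35: 652–655
20. Karp R M. Reducibility among combinatorial problems. In: Complexity of Computer Computations. New York: Plenum, 1972. 85–103
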